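# Computing Termination Probabilities of Affine Loops with Gaussian Noise and Bounded Nondeterminism

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic invariants and repulsing supermartingales give sound bounds on the termination probability of an affine probabilistic program, but these bounds need not approach the true value. We show that the value itself is computable for a class of loops in any number of real variables. The guard is a conjunction of linear inequalities. The body applies one fixed affine map, then adds Gaussian noise and a bounded offset that is chosen nondeterministically or at random. We assume that the offset acts only in directions that receive noise, and that the part of the state never reached by noise evolves polynomially, as loop counters do. The update matrix is otherwise arbitrary.

Given such a loop and a rational input, our algorithm approximates the least termination probability over all schedulers to any precision. The proof introduces *repulsing trajectories* and shows that finite certificates built from them capture the whole probability of non-termination. If every eigenvalue of modulus one is a root of unity, we also approximate the optimal threshold of a polyhedral stochastic invariant. With uniform noise instead of Gaussian noise, approximation is as hard as the Positivity problem. With a random choice among several update matrices, it is impossible.

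## 1 Introduction

*Probabilistic termination.* Chatterjee, Novotný and Žikelić [6] studied the quantitative termination problem for affine probabilistic programs with nondeterminism. They introduced stochastic invariants, which are assertions violated with at most a given probability, and repulsing supermartingales, which bound that probability. Their bounds are sound but carry no guarantee of accuracy. This raises a basic question: for which affine programs can the termination probability be computed?

*Previous results.* Three lines of work bear on the question.

- *Proof rules.* Complete supermartingale rules are known [5, 16, 21]. Their certificates range over arbitrary functions, so completeness does not give a convergent algorithm.
- *General programs.* Unrolling gives lower bounds on the termination probability, but upper bounds cannot be enumerated [12]. One therefore cannot tell when a lower bound is accurate.
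- *Counter programs.* The value can be approximated for one-counter games [3], and for multi-counter automata without nondeterminism that stop when a counter hits zero [4]. In these models a step only adds a constant to each variable.

*The obstacle for affine updates.* Deciding whether `while b·x ≥ 0 do x := A·x` runs forever from a given input is the Positivity problem for linear recurrences. Recent preprints settle it for simple recurrences [25, 26]. To our knowledge the general case is open, and it meets hard questions of Diophantine approximation at order six [18]. We show that Gaussian noise, however small, removes this obstacle, even in the presence of a scheduler.

*Motivating example.* Consider the following loop.

```
x := 0; y := 0; i := 10
while -i ≤ x and x ≤ i do
    if ⋆ then u := 1 else u := -1 fi;
    x := x + y;  y := y + u + sample(Normal(0,1));  i := i + 1
od
```

From every configuration and under every scheduler, it terminates with positive probability. Noise alone would move $x$ by about $n^{3/2}$ in $n$ iterations, so a scheduler that wants to prevent termination has to keep counteracting it. To compute the termination probability we must account for all schedulers, including those that let $x$ oscillate irregularly with growing amplitude.

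*Our contributions.* We consider the *noisy affine loops* of Definition 1. They have a conjunctive guard, one update matrix, Gaussian noise, bounded choices in the directions of the noise, and a polynomial noise-free part.

1. *Termination probability.* The least termination probability from a given input is computable to any precision (Theorem 1). There is no restriction on the dimension, or on the eigenvalues and Jordan blocks of the noisy part.
2. *Stochastic invariants.* If the eigenvalues of modulus one are roots of unity, the least threshold for which a conjunction of linear inequalities is a stochastic invariant of the unguarded loop is also computable (Theorem 2).
3. *Limits.* Allowing an arbitrary noise-free part, or replacing Gaussian by uniform noise, makes approximation Positivity-hard. Allowing several update matrices makes it impossible (Proposition 3).

These are computability results. We prove no bound on the running time.

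*Techniques.* The difficulty is to certify non-termination. A *repulsing trajectory* is a polynomial path that leaves the guard boundary faster than noise can follow, given small corrections by the scheduler. After separating off the inequalities that grow exponentially, we show that one exists whenever non-termination has positive probability. The main step is then to divert an *arbitrary* scheduler onto this path with almost no loss. A coupling argument builds up a safety margin. A determinant argument spends this margin to cancel the remaining motion against delayed copies of itself.

## 2 Preliminaries

We write $|\cdot|$ for Euclidean and operator norms, and $\|h\|$ for the $\ell^2$ norm of a sequence. The letters $C,c$ denote positive constants independent of time and of the scheduler.

### 2.1 Syntax and Semantics

We study the following loops, where $x\in\mathbb R^d$, $u\in\mathbb R^r$, and all data are rational.

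```
x := x_init
while b_1·x ≥ c_1 and ... and b_m·x ≥ c_m do
    u := choice;
    x := A·x + a + D·(u + sample(Normal(0, I_r)))
od
```

The statement `choice` is given by finitely many pairs $(U_j,\nu_j)$. Here $U_j$ is a non-empty bounded rational polytope, and $\nu_j$ is a finite rational mixture of uniform distributions on rational, possibly degenerate, boxes. The scheduler selects an *action* $(j,v)$ with $v\in U_j$, and $u$ is $v$ plus a sample from $\nu_j$. This expresses nondeterministic and probabilistic branching between offsets, bounded nondeterministic assignments, and uniform sampling.

**Definition 1 (Noisy affine loop).** Let $\mathcal R$ be the span of the columns of $D,AD,A^2D,\dots$. The loop is *noisy* if the map induced by $A$ on $\mathbb R^d/\mathcal R$ has no eigenvalue other than $1$.

If $D$ is invertible, this holds for every $A$.

*Schedulers.* A scheduler chooses each action measurably, using the whole past and private random numbers, before the samples of that iteration are drawn. Let $\mathcal F_n$ describe the past before iteration $n$, and let $w_n$ be the Gaussian sample. Put
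$$U=\operatorname{conv}\bigcup_j\big(U_j+\operatorname{mean}(\nu_j)\big),\qquad L=\operatorname{span}(U-U).$$
The *input* $\iota_n=u_n+w_n$ equals $\bar u_n+\xi_n$, where $\bar u_n=\mathbb E[u_n\mid\mathcal F_n]\in U$. The $\xi_n$ are martingale differences whose conditional moments of each order have computable uniform bounds. By randomizing, a scheduler can realize any adapted $U$-valued sequence of means $\bar u_n$.

### 2.2 Main Results

Let $p_{\min}$ and $p_{\max}$ be the infimum and supremum of the termination probability over all schedulers.

**Theorem 1.** *There is an algorithm that, given a noisy affine loop and a rational $\eta>0$, returns a rational within $\eta$ of $p_{\min}$.*

**Theorem 2.** *The same holds for $p_{\max}$, provided that every eigenvalue of $A$ of modulus one is a root of unity.*

The number $p_{\min}$ is the best possible answer to the probabilistic termination question of [6]. The guard, asserted at the head of the unguarded loop, is a stochastic invariant with threshold $p$ exactly when $p\ge p_{\max}$.

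### 2.3 Normal Form

Modulo $\mathcal R$, the run is deterministic and polynomial in $n$. The map $(q_n)\mapsto(q_{n+1}-Aq_n)$ is onto on $\mathcal R$-valued polynomial sequences. On the generalized eigenspace of $1$ this follows by summation, and on the invariant complement from the invertibility of $I-A$. We can therefore compute a rational polynomial sequence with $q_{n+1}=Aq_n+a$ and $x_{\rm init}-q_0\in\mathcal R$.

Subtracting it and taking coordinates in $\mathcal R$ gives the normal form
$$X_{n+1}=AX_n+D\iota_n,\qquad \operatorname{rank}(D,AD,\dots,A^{d-1}D)=d.\tag{1}$$
Guard $i$ now requires the *slack* $s_i(n,x)=b_ix-c_i(n)$ to be non-negative, where $c_i$ is a rational polynomial. A guard with $b_i=0$ is a decidable condition on $n$, so it either forces termination or can be deleted. We assume $b_i\neq0$ for all $i$.

We let (1) continue after a guard fails. Let $E$ be the event that no guard ever fails, and write $\operatorname{val}(H)=\sup_\sigma\mathbb P^\sigma(H)$. Thus $p_{\min}=1-\operatorname{val}(E)$. A *configuration* is a pair $(n,x)$.

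### 2.4 Finite Horizons

**Lemma 1.**

*(a) If $H$ is a semialgebraic condition over $\mathbb Q$ on $X_0,\dots,X_N$, then $\operatorname{val}(H)$ is computable.*

*(b) If $H_N$ is a decreasing sequence of Borel conditions on $X_0,\dots,X_N$, then $\operatorname{val}(H_N)\downarrow\operatorname{val}(\bigcap_NH_N)$.*

*Proof.* Regard the conditions as sets of input sequences.

(a) Under every scheduler, $(\iota_0,\dots,\iota_{N-1})$ has density at most $1$ and uniformly computable tail bounds. A semialgebraic set has null boundary. So we can compute a bounded Lipschitz function whose expectation is as close to $\mathbb P^\sigma(H)$ as we wish, for all $\sigma$ at once. Its optimal expectation is found by backward induction. Each step integrates a computable Lipschitz function and maximizes over finitely many polytopes.

(b) Let $f_N$ be the optimal probability of $H_N$ as a function of the inputs seen so far. It satisfies the Bellman equation. The action set is compact, and the law of the next input depends continuously on the action in total variation. For a decreasing sequence of continuous functions on a compact set, the maxima converge to the maximum of the limit. Hence $f=\lim f_N$ also satisfies the Bellman equation. A measurable choice of maximizers makes $f(\iota_0,\dots,\iota_{n-1})$ a martingale, and this martingale is at most $\mathbf 1_{H_n}$. Under that scheduler $\mathbb P(H_n)\ge\lim_N\operatorname{val}(H_N)$ for every $n$. The reverse inequality is trivial. ∎

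## 3 Fast and Slow Guards

Guard $i$ is *slow* if $|b_iA^n|$ grows at most polynomially, and *fast* otherwise. For a fast guard, the Jordan form gives $\rho_i>1$ and $\mu_i\ge0$ with
$$|b_iA^j|\asymp\varphi_i(j):=(j+1)^{\mu_i}\rho_i^j.$$
Define
$$\psi(n,x)=\min_{i\text{ fast}}\ \inf_{j\ge0}\ \frac{s_i(n+j,A^jx)}{\varphi_i(j)},$$
with $\psi=\infty$ if there is no fast guard.

**Lemma 2.** *The following hold for every initial configuration and scheduler, and every rational $R>0$.*

*(a) One can enumerate rational boxes whose union is the open set $\{x:\psi(n,x)>R\}$.*

*(b) If $\psi(n,X_n)>R$, the conditional probability that a fast guard fails at time $n$ or later is at most $C_0/R$, where $C_0$ is computable.*

*(c) On $E$, the value $\psi(n,X_n)$ and all slacks $s_i(n,X_n)$ tend to infinity in probability.*

*Proof.* (a) The function $\psi(n,\cdot)$ has a computable Lipschitz bound, so it suffices to compute its values at rational points. Up to an error that vanishes at a computable rate, the $j$-th quotient is a fixed linear form in $(\lambda_1^j,\dots,\lambda_l^j)$. Here the $\lambda$'s are the dominant eigenvalues divided by $\rho_i$.

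A basis of the multiplicative relations among given algebraic numbers is computable [17]. By Kronecker's theorem, every tail of our sequence of tuples is dense in the subgroup of the torus defined by these relations. The minimum of the form on this semialgebraic group is computable. Together with finitely many initial quotients, it gives the infimum to any precision.

(b) For all $j$,
$$|b_i(X_{n+j}-A^jX_n)|\le C\varphi_i(j)\sum_{t\ge0}\rho_i^{-t}|\iota_{n+t}|.$$
Apply Markov's inequality to the sum.

(c) Let $i$ be fast and $j\ge d$. The choices $u_n,\dots,u_{n+j-1}$ contribute at most $C\varphi_i(j)$ to $b_iX_{n+j}$. The noise contributes a centred Gaussian, independent of $\mathcal F_n$, whose variance by (1) is
$$\sum_{t<j}|b_iA^tD|^2\ge c|b_iA^{j-d}|^2\ge c'\varphi_i(j)^2.$$
Put $\Psi_n=\inf_{j\ge d}s_i(n+j,A^jX_n)/\varphi_i(j)$. Then $\Psi_n<R$ implies $\mathbb P(E\mid\mathcal F_n)\le1-c(R)$. By Lévy's zero-one law, $\Psi_n\to\infty$ almost surely on $E$.

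When $\Psi_n\ge0$, the $i$-th term of $\psi(n+d,X_{n+d})$ is at least $\Psi_n-C|X_{n+d}-A^dX_n|$. The last norm has bounded expectation, which proves the claim for fast guards. For a slow guard, use the same argument with $j=d$ only. ∎

*The slow system.* Delete the fast guards, and quotient the state space by $\{e:b_iA^ne=0\text{ for all slow }i\text{ and all }n\}$. The result is again in normal form, has dimension at most $d$, and has only eigenvalues of modulus at most one. Sections 4–6 concern this *slow system*, for which we keep the same letters. Their statements are trivial if there is no slow guard.

## 4 Repulsing Trajectories

We compare random runs with deterministic sequences that obey the dynamics up to a square-summable error.

**Definition 2 (Plan).** A *plan* from $(N,x)$ is a sequence $(x_n)_{n\ge N}$ with $x_N=x$, with all slacks $s_i(n,x_n)$ non-negative, and with
$$x_{n+1}=Ax_n+Dv_n+h_n,\qquad v_n\in U,\quad\|h\|<\infty.$$
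We call $v$ its *control* and $h$ its *error*. Convex combinations of plans are plans.

**Definition 3 (Repulsing trajectory).** A polynomial sequence $(\pi_n)$ with rational coefficients is a *repulsing trajectory* if:

1. $\pi_{n+1}=A\pi_n+Dv^*$ for a rational $v^*$ in the relative interior of $U$;
2. each polynomial $s_i(n,\pi_n)$ has positive leading coefficient and degree $k_i\ge1$;
3. $\mathcal V+\mathcal N$ is the whole space, where
$$\mathcal V=\sum_{j<d}A^jDL,\qquad\mathcal N=\{e:b_iA^ne=O(n^{k_i-1})\text{ for all }i\}.$$

It is *dominant* if every plan satisfies $\sum_{n<T}s_i(n,x_n)=O(T^{k_i+1})$ for all $i$.

Intuitively, condition 3 splits each disturbance into a part that the scheduler can cancel and a part that the slack outgrows. In the motivating example we may take $\pi_n=0$, $v^*=0$ and $k_1=k_2=1$, with $\mathcal V=\mathbb R^2$.

Conditions 1–3 are decidable using the Jordan form, so repulsing trajectories can be enumerated. For each of them we can compute $\gamma>0$ and $N_0\ge1$ such that
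$$s_i(n,\pi_n)\ge\gamma n^{k_i}\quad(n\ge N_0),\qquad v^*+v\in U\quad(v\in L,\ |v|\le\gamma).\tag{2}$$

**Lemma 3 (Small corrections).** *Fix a repulsing trajectory and an integer $T\ge1$. There are linear maps $\kappa_n=\kappa_n(\delta_0,\dots,\delta_n)\in L$ with the following property. Let $\delta$ be the sum of a deterministic sequence of $\ell^2$ norm at most $M$ and of martingale differences with $L^{16d}$ norms at most $M$. Put*
$$e_0=\delta_0,\qquad e_{n+1}=Ae_n+D\kappa_n+\delta_{n+1}.$$
*Then for every $\beta>0$, with probability at least $1-C(M/\beta)^{16d}/T$,*
$$|\kappa_n|\le\beta\quad\text{and}\quad|b_ie_n|\le\beta(n+T)^{k_i}\qquad\text{for all }n,i.$$
*The constant $C$ is computable and independent of $T,M,\beta$.*

*Key proof idea.* We spread the cancellation of each disturbance over a long window. The window is long enough to make the corrections small, and short enough to keep the state within the slack.

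*Proof.* Split $\delta_t=e'+e''$ linearly, with $e'\in\mathcal N$ and $e''\in\mathcal V$. We leave $e'$ uncorrected. Since $\mathcal V$ is $A$-invariant, controls in $L$ steer $e''$ to zero in $d$ steps. In terms of generating functions, there are polynomials $y(z)$ and $v(z)$, linear in $e''$, with $(I-zA)y=e''+zDv$.

Let $\theta=1/(4d)$ and $\ell=\lceil(t+T)^\theta\rceil$. Define a real polynomial $q$ by
$$1-q(z)=\prod_\lambda\Big(1-\frac1\ell\sum_{j=1}^{\ell}(\lambda z)^j\Big)^d,$$
where $\lambda$ ranges over the distinct eigenvalues of modulus one. It has degree at most $d^2\ell$. Its coefficients are $O(1/\ell)$, and their absolute values have sum $O(1)$.

From time $t$ on, we respond to $e''$ with the control $qv$. The resulting state has generating function
$$qy+(1-q)(I-zA)^{-1}e''.$$
The coefficients of the second term are $O(\ell^{d-1}|\delta_t|)$ up to index $d^2\ell$. After that they form an orbit of $A$. This orbit lies in the stable subspace, because $1-q$ cancels every pole on the unit circle. So the same bound holds for all coefficients.

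Define $\kappa$ by adding the responses to all $\delta_t$, and put $n'=n+T$. The coefficient of $\delta_t$ in $b_ie_n$ is $O(n'^{\,k_i-1}+n'^{\,1/4})$. These at most $n'$ coefficients have $\ell^2$ norm $O(n'^{\,k_i-1/4})$.

The correction $\kappa_n$ involves $\delta_t$ only if $n-t=O((t+T)^\theta)$, which forces $t+T\asymp n'$. So it has $O(n'^{\,\theta})$ coefficients of size $O(n'^{-\theta})$, with $\ell^2$ norm $O(n'^{-\theta/2})$.

Apply Cauchy–Schwarz to the deterministic part and Burkholder's inequality to the martingale part. Both $\kappa_n$ and $b_ie_n/n'^{\,k_i}$ have $L^{16d}$ norm at most $CMn'^{-1/(8d)}$. The bounds therefore fail at time $n$ with probability at most $C(M/\beta)^{16d}n'^{-2}$, and we sum over $n$. All constants come from linear algebra over algebraic numbers and from Burkholder's constant. ∎

## 5 Existence of Repulsing Trajectories

We first turn a scheduler into a plan by conditioning on non-termination.

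**Lemma 4.** *Run the slow system from $(N,x)$, with the mean of $w_n$ shifted to $g_n$ for a fixed $g\in\ell^2$. Suppose that $\mathbb P(E)=q>0$ under some scheduler. Then there is a plan from $(N,x)$ with error $D(g+g')$, where $\|g'\|\le C\sqrt{(1-q)/q}$ and $C$ is computable. If $g=0$, its slacks tend to infinity.*

*Proof.* Write $\iota_n=\bar u_n+g_n+\xi_n$. Let $x_n,v_n,g'_n$ be the expectations of $X_n,\bar u_n,\xi_n$ conditioned on $E$. By convexity, the slacks are non-negative and $v_n\in U$.

For a finitely supported $f$ with $\|f\|=1$, the variable $Z=\sum f_n\cdot\xi_n$ is centred and has variance at most $C^2$. Hence $\mathbb E[Z\mathbf 1_E]\le C\sqrt{q(1-q)}$, which bounds $\|g'\|$. The last claim follows from Lemma 2(c). ∎

**Lemma 5.** *Suppose that $\operatorname{val}(E)>0$. There are a configuration $(N,x)$ and numbers $\omega_n\to\infty$ such that, whenever $\|g\|\le1/4$, some plan from $(N,x)$ has error $Dg$ and all its slacks at time $n$ are at least $\omega_n$.*

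*Proof.* By Lévy's law, for any $\delta>0$ there are a configuration and a scheduler with $\mathbb P(E^c)\le\delta$. Shifting the noise by $g$ has a likelihood ratio with second moment $\exp(\|g\|^2)$. For $\|g\|\le1$, the shifted failure probability is thus at most $\sqrt{3\delta}$. Choose $\delta$ so small that Lemma 4 gives $\|g'\|\le1/4$ for all such $g$.

Let $\mathcal G$ be the set of $f\in\ell^2$ such that $Df$ is the error of a plan from this configuration. Given $g^0$ in the unit ball, choose $f^j\in\mathcal G$ recursively so that $g^{j+1}=4(g^j-f^j)$ stays in the unit ball. Then
$$\tfrac34g^0=\sum_{j\ge0}\tfrac34\,4^{-j}f^j.$$
The corresponding convex combination of plans converges at each time. So $\mathcal G$ contains the ball of radius $3/4$.

Lemma 4 with zero shift gives a plan with diverging slacks and error $Dg'$, where $\|g'\|\le1/4$. Average it with a plan of error $D(2g-g')$. ∎

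We use a standard fact about parametric linear programs [11]. Suppose that a linear program with coefficients in $\mathbb Q(z)$ is feasible and bounded for all $z<1$ close to $1$. Then, for $z$ close enough to $1$, it has an optimal solution with entries in $\mathbb Q(z)$.

**Proposition 1.** *If $\operatorname{val}(E)>0$, there is a dominant repulsing trajectory.*

*Key proof idea.* Discounted averages of plans solve a linear program in the discount $z$. Lemma 5 shows that this program tolerates perturbations of size $\sqrt{1-z}$. Rational functions have integer orders of vanishing, so it must tolerate perturbations of constant size.

*Proof.* Shift time so that the configuration of Lemma 5 is $(0,x_0)$. For $|z|<1$, write $\langle x\rangle_z=(1-|z|)\sum_nz^nx_n$.

*Step 1: a linear program.* For $0<z<1$, let
$$P(z)=\{(x,v):v\in U,\ b_ix\ge\langle c_i\rangle_z\text{ for all }i\}.$$
Call $(I-zA)x-zDv$ the *residual* of $(x,v)$, and let $\Omega(z)$ be the set of residuals of $P(z)$. A plan from time $0$ gives the point $(\langle x\rangle_z,\langle v\rangle_z)\in P(z)$. Its residual is $(1-z)x_0+z\langle h\rangle_z$, and $|\langle h\rangle_z|\le\sqrt{1-z}\,\|h\|$.

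In Lemma 5, the vectors $\langle g\rangle_z$ fill a ball of radius $c\sqrt{1-z}$. Since $\langle\omega\rangle_z\to\infty$, for $z$ near $1$ we may also add any vector of norm at most one to $\langle x\rangle_z$ without leaving $P(z)$. The matrix $(D,I-A)$ has full row rank by (1). It follows that $\Omega(z)$ contains a ball of radius $c'\sqrt{1-z}$ around $0$.

For each signed coordinate vector $e$, the function $\max\{t\le1:te\in\Omega(z)\}$ is rational near $1$. It is at least $c'\sqrt{1-z}$, so it cannot vanish at $1$. Hence there is $r_0>0$ such that
$$\Omega(z)\text{ contains the ball of radius }r_0\text{ around }0,\text{ for all }z\text{ near }1.\tag{3}$$

*Step 2: the trajectory.* Let $B_i(z)$ be the maximum of $b_ix-\langle c_i\rangle_z$ over the points of $P(z)$ with zero residual. It is finite because $I-zA$ is invertible and $U$ is bounded.

By (3), a point with residual of norm at most $r_0$ can be averaged with a point of opposite residual. So every plan from time $0$ satisfies
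$$\langle s_i(n,x_n)\rangle_z\le2B_i(z)\tag{4}$$
on a neighbourhood of $1$ that depends only on bounds for its initial state and error. The plans of Lemma 5 show that $B_i(z)\to\infty$. Thus $B_i(z)\asymp(1-z)^{-k_i}$ for an integer $k_i\ge1$.

Taking $z=1-1/T$ in (4) gives the estimate required for dominance. It extends to plans from other starting times, since we may drop or prepend finitely many feasible states and put the jump into the error.

Fix a rational $v^\circ$ in the relative interior of $U$ and a small rational $t>0$. Replacing $v$ by $(1-2t)v+2tv^\circ$ changes a residual by at most $r_0$. By (3), there is therefore a point with zero residual and $v\in(1-t)U+tv^\circ$.

Choose such a point with entries in $\mathbb Q(z)$, and average it with rational optimizers of all the $B_i$. The result $(x(z),v(z))$ has zero residual and satisfies $b_ix(z)-\langle c_i\rangle_z\asymp(1-z)^{-k_i}$. Moreover, $v^*=v(1)$ lies in the relative interior of $U$.

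Let $\pi(z)=\sum\pi_nz^n$ be the principal part of $x(z)/(1-z)$ at $1$. Then $\pi_n$ is polynomial in $n$, and $(I-zA)\pi(z)-zDv^*/(1-z)$ has no poles. So $\pi_{n+1}=A\pi_n+Dv^*$ for large $n$, and hence identically. Comparing principal parts gives condition 2 with the degrees $k_i$.

*Step 3: condition 3.* Fix a unit vector $f\in\mathbb R^r$ and an eigenvalue $\lambda$ with $|\lambda|=1$. We work with complexified spaces. For small $t>0$, put $z=(1-t)/\lambda$ and $g_n=\frac14\sqrt t\,\bar z^{\,n}f$. Then $\|g\|\le1/4$ and $\langle g\rangle_z=\sqrt t\,f/(4(2-t))$.

Take the plans of Lemma 5 for $\operatorname{Re}g$ and $\operatorname{Im}g$, and subtract the plan for $0$ from each. They are the real and imaginary parts of a sequence $y$ satisfying
$$(I-zA)\langle y\rangle_z=zD(\tilde v+\langle g\rangle_z),\qquad\tilde v\in L,\quad|\tilde v|\le C.$$
By (4), $|b_i\langle y\rangle_z|=O(t^{-k_i})$. After rescaling, the minimum over $v\in L$ of
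$$|v|^2+\sum_it^{2k_i}\big|b_i(I-zA)^{-1}D(f+v)\big|^2$$
is therefore $O(1/t)$.

The minimizer is rational in $t$. Each term is then a sum of squared moduli of rational functions, so it has even order at $t=0$ and is bounded. Thus the minimizer, viewed as a rational function of $z$, is regular at $1/\lambda$. Also, $b_i(I-zA)^{-1}D(f+v)$ has a pole of order at most $k_i$ there.

Replace $v$ by its Taylor polynomial of degree $d$ at $1/\lambda$, written as $\sum v_jz^j$ with $v_j\in L$. Let $\Pi_\lambda$ be the spectral projection. The principal part of $(I-zA)^{-1}D(f+v)$ at $1/\lambda$ is $(I-zA)^{-1}e$, where
$$e=\Pi_\lambda Df+\sum_jA^{-j}\Pi_\lambda Dv_j$$
and the inverse is taken on the range of $\Pi_\lambda$. The pole bound says that $e\in\mathcal N$. The sum lies in the invariant space $\mathcal V$. Hence $\Pi_\lambda Df\in\mathcal V+\mathcal N$.

For $|\lambda|<1$ we have $\Pi_\lambda Df\in\mathcal N$ directly. So the invariant space $\mathcal V+\mathcal N$ contains the range of $D$, and by (1) it is the whole space. ∎

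## 6 Landing on a Repulsing Trajectory

A plan is an infinite object. We now show that, after an arbitrarily small move towards a dominant trajectory, it can be replaced by a plan with a finite description.

**Lemma 6.** *Let $(y_t)_{t\ge0}$ be a sequence of polynomial growth in a finite-dimensional space. There is a constant $K$ such that, for infinitely many $T$, some $n\in[2T,4T)$ satisfies*
$$y_n=\sum_{l<T}a_ly_l\qquad\text{with all }|a_l|\le K/T.$$

*Proof.* Work in the span of the sequence, of dimension $e$. The case $e=0$ is trivial. Put
$$\Delta_T=\sum_{t_1,\dots,t_e<T}|\det(y_{t_1},\dots,y_{t_e})|.$$
This is eventually positive and grows polynomially. So for some $K_0$ we have $\Delta_{4T}\le K_0\Delta_T$ for infinitely many $T$. Fix such a $T$ with $\Delta_T>0$, and let
$$\Theta(n)=\sum_{t_2,\dots,t_e<T}|\det(y_n,y_{t_2},\dots,y_{t_e})|.$$
Since $\sum_{n<4T}\Theta(n)\le\Delta_{4T}$, some $n\in[2T,4T)$ has $\Theta(n)\le K_0\Delta_T/(2T)$.

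Cramer's identity writes $\det(y_{t_1},\dots,y_{t_e})\,y_n$ as a combination of the $y_{t_j}$. The coefficient of $y_{t_j}$ is the determinant with $y_n$ in position $j$. Multiply this identity by the sign of $\det(y_{t_1},\dots,y_{t_e})$ and sum over all tuples. We obtain $\Delta_Ty_n=\sum_{l<T}a'_ly_l$ with $|a'_l|\le e\,\Theta(n)$. Take $K=eK_0/2$. ∎

**Proposition 2 (Landing).** *Let $\pi$ be a dominant repulsing trajectory, $N\ge N_0$ and $0<\alpha<1$. If there is a plan from $(N,x)$ with error $h$, then there is a plan from $(N,(1-\alpha)x+\alpha\pi_N)$ that eventually equals $\pi$ and has error of norm at most $\|h\|+1$.*

*Key proof idea.* By Lemma 6, delayed copies of the deviation from $\pi$ cancel that deviation exactly at a later time. This uses a constant multiple of the available slack. We therefore cancel only a small fraction at each of many time scales.

*Proof.* Let $(x_n)$ be the given plan, with control $v$. Put $y_t=x_{N+t}-\pi_{N+t}$ for $t\ge0$, and $y_t=0$ for $t<0$. Then
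$$y_{t+1}=Ay_t+Dv'_t+h'_t\qquad(t\in\mathbb Z).$$
Here $v'_t=v_{N+t}-v^*$ and $h'_t=h_{N+t}$ for $t\ge0$, while $h'_{-1}=y_0$ and all other terms are zero. The sequence $y$ grows polynomially. By dominance, $\sum_{t<T}|b_iy_t|\le CT^{k_i+1}$, where $C$ may depend on the plan.

For $T,n,a$ as in Lemma 6, define
$$\hat y_t=\sum_{l<T}a_l\,y_{t-n+l}.$$
This sequence obeys the same recurrence, with controls in $L$ of norm at most $K\operatorname{diam}U$ and error of norm at most $K\|h'\|$. Its states, controls and errors vanish for $t<T$. Moreover $\hat y_n=y_n$, and
$$|b_i\hat y_t|\le\frac KT\sum_{l<T}|b_iy_l|\le CKT^{k_i}\qquad(t\le n).$$

Choose $J$ such sequences $\hat y^1,\dots,\hat y^J$ with disjoint windows $[T_j,n_j]$, and set
$$\tilde x_{N+t}=\pi_{N+t}+\frac{1-\alpha}J\sum_{j:\,t<n_j}\big(y_t-\hat y^j_t\big).$$
Define controls and errors by the same formula. Dropping the $j$-th summand at time $n_j$ creates no further error, because it is zero at that time. The sequence $\tilde x$ starts at the required state and eventually equals $\pi$.

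Let $\lambda_t=(1-\alpha)\,\#\{j:t<n_j\}/J\le1-\alpha$. Then $\tilde x_{N+t}$ equals $\lambda_tx_{N+t}+(1-\lambda_t)\pi_{N+t}$, minus the single term $(1-\alpha)\hat y^j_t/J$ when $T_j\le t<n_j$. We check the three requirements for large $J$, using (2).

- Inside window $j$, slack $i$ is at least $\alpha\gamma T_j^{k_i}-CKT_j^{k_i}/J\ge0$. Outside the windows it is non-negative by convexity.
- The extra control has norm at most $K\operatorname{diam}U/J\le\alpha\gamma$. Since $v^*$ has weight at least $\alpha$, the total control lies in $U$.
- The windows are disjoint, so the error has norm at most $\|h\|+K\|h'\|/\sqrt J\le\|h\|+1$. ∎

## 7 Computational Results

We return to the full loop. Statements about plans and repulsing trajectories refer to the image of the state in the slow system.

### 7.1 Finite Certificates

Compute an integer $M$ that bounds the conditional $L^{16d}$ norms of $D\xi_n$, and such that Lemma 4 gives an error of norm at most $M-1$ when $g=0$ and $q\ge1/2$.

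For a repulsing trajectory $\pi$ and $N_0\le N<N'$, let $Z(\pi,N,N')$ be the set of $x$ such that some plan from $(N,x)$ has error of norm at most $M$ and equals $\pi$ from time $N'$ on. This set is effectively semialgebraic and increases with $N'$.

**Definition 4 (Certificate).** A *certificate* consists of such $\pi,N,N'$, rationals $0<\alpha<1$ and $R>0$, a time $n_0\le N$, and a finite union $G$ of the boxes that Lemma 2(a) lists for $\{\psi(n_0,\cdot)>R\}$. Its *event* $W$ is that all guards hold up to time $N$, that $X_{n_0}\in G$, and that
$$X_N\in(1-\alpha)Z(\pi,N,N')+\alpha\pi_N.$$

**Lemma 7 (Soundness).** *There is a constant $C_\pi$, computable from $\pi$, such that every certificate satisfies*
$$\operatorname{val}(E)\ \ge\ \operatorname{val}(W)-\frac{C_0}R-\frac{C_\pi}{\alpha^{16d}N}.\tag{5}$$

*Proof.* Follow any scheduler until time $N$. If $W$ occurs, select a witnessing plan $(x_n,v_n,h_n)$ as a semialgebraic function of $X_N$. Then play the means $(1-\alpha)v_n+\alpha v^*+\kappa_{n-N}$. The corrections are those of Lemma 3, with $T=N$ and
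$$\delta_0=0,\qquad\delta_{n-N+1}=D\xi_n-(1-\alpha)h_n.$$
If a prescribed mean lies outside $U$, play arbitrarily.

Take $\beta=\alpha\gamma$. On the good event of Lemma 3, all prescribed means lie in $U$, and $X_n=(1-\alpha)x_n+\alpha\pi_n+e_{n-N}$. By (2), no slow guard fails. Lemma 2(b) at time $n_0$ handles the fast guards. ∎

### 7.2 Completeness

We want to average a nearly optimal run with a run that follows $\pi$. A scheduler cannot average two discrete actions, but it can randomize between them. Gaussian noise makes the difference small.

**Lemma 8 (Coupling).** *Let $w$ be standard Gaussian, let $B$ be an independent bit of mean $\varepsilon$, and let $\Delta$ be a vector with $|\Delta|\le C$. Put $Y=w+B\Delta$. There is a standard Gaussian $w'$, measurable as a function of $(Y,\Delta)$, such that $Y-w'$ has $L^{16d}$ norm $O(\varepsilon)$, uniformly in $\Delta$.*

*Proof.* If $\Delta=0$, take $w'=Y$. Otherwise keep the coordinates orthogonal to $\Delta$. With $t=|\Delta|$ and $\Phi$ the normal distribution function, map the remaining coordinate $y$ to
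$$y'=\Phi^{-1}\big((1-\varepsilon)\Phi(y)+\varepsilon\Phi(y-t)\big).$$
This is standard Gaussian and lies in $[y-t,y]$. On that interval the normal density varies by a factor of at most $\exp(t(|y|+t))$. Since $\Phi(y)-\Phi(y')=\varepsilon(\Phi(y)-\Phi(y-t))$, we get $0\le y-y'\le\varepsilon t\exp(t(|y|+t))$. ∎

**Lemma 9 (Completeness).** *If $\operatorname{val}(E)>0$, the supremum of the right side of (5) over all certificates equals $\operatorname{val}(E)$.*

*Proof.* Fix $\eta>0$, a scheduler $\sigma$ with $\mathbb P^\sigma(E)\ge\operatorname{val}(E)-\eta$, and a rational $R\ge C_0/\eta$. The slow system also has positive value, so Proposition 1 gives a dominant $\pi$. We choose $T,n_0,\varepsilon,N,N'$ below, in this order.

*Step 1: the scheduler.* The new scheduler privately maintains a virtual run $X'$ of $\sigma$, with $X'_0=X_0$. At step $n$, let $u'_n$ be the offset produced by $\sigma$ on the virtual history. Let $u^*_n$ be a conditionally independent offset with mean $v^*_n\in U$, specified in Step 2. The real program uses $u^*_n$ with probability $\varepsilon$ and $u'_n$ otherwise. The scheduler simulates the unused offset privately.

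After observing $w_n$, it obtains $w'_n$ from Lemma 8 with $\Delta=u^*_n-u'_n$. It feeds the input $\iota'_n=u'_n+w'_n$ to the virtual run. Given the past and both offsets, $w'_n$ is standard Gaussian. So $X'$ has exactly the law of a run under $\sigma$. Let $E'$ be its non-termination event. By Lemma 8, $\iota_n-\iota'_n$ has $L^{16d}$ norm $O(\varepsilon)$.

*Step 2: building a margin.* Define $X^*$ by
$$X_n=(1-\varepsilon)X'_n+\varepsilon X^*_n.$$
It obeys (1) with inputs $\iota^*_n=\iota'_n+(\iota_n-\iota'_n)/\varepsilon$. These have conditional mean $v^*_n$, and their $L^{16d}$ norms are bounded independently of $\varepsilon$.

Apply Lemma 3 to $\delta_0=X_0-\pi_0$ and $\delta_{n+1}=D(\iota^*_n-v^*_n)$. Set $v^*_n=v^*+\kappa_n$ if this lies in $U$, and $v^*_n=v^*$ otherwise. Take $\beta=\gamma/2^{k+1}$, where $k=\max_ik_i$. Choose $T\ge N_0$, independently of $\varepsilon$, so that the failure bound of Lemma 3 is at most $\eta$. On its good event, $X^*_n=\pi_n+e_n$ for all $n$, and
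$$2|\kappa_n|\le\gamma,\qquad2|b_ie_n|\le\gamma n^{k_i}\qquad(n\ge T).\tag{6}$$
In particular, $X^*$ satisfies the slow guards from time $T$ on.

*Step 3: the guards.* By Lemma 2(c), choose $n_0\ge T$ such that $\psi(n_0,X'_{n_0})>R$ on $E'$, except with probability $\eta$.

For each fixed $n$, the difference $X_n-X'_n$ tends to zero in probability as $\varepsilon\to0$. The law of $X'$ does not depend on $\varepsilon$. Each slack $s_i(n,X'_n)$ is an affine function of inputs that have a joint density. So it either has no atoms, or is constant and equals $s_i(n,X_n)$.

Choose a small rational $\varepsilon>0$, and then a large enough $G$. On $E'$, except with probability $O(\eta)$, the real run satisfies all guards up to $n_0$ and has $X_{n_0}\in G$. Up to a further $2\eta$, it satisfies all later guards too. For fast guards this is Lemma 2(b), and for slow guards it follows from Step 2 by convexity.

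*Step 4: landing.* Put $\alpha=\varepsilon/4$. Choose $N\ge n_0$ so that $C_\pi/(\alpha^{16d}N)\le\eta$. By Lévy's law we may also assume that on $E'$, except with probability $\eta$, the conditional probability of $E'$ given the virtual history at time $N$ is at least $1/2$. Lemma 4 then gives a plan from $(N,X'_N)$ with error of norm at most $M-1$.

Apply Lemma 3 once more, with all $\delta_n$ for $n>N$ replaced by zero. This leaves $e_N$ unchanged. Except with probability $\eta$, the resulting sequences satisfy (6). The states $\pi_n+2e_n$ with controls $v^*+2\kappa_n$ then form a plan from time $N$ with zero error.

Outside all these exceptional events,
$$X_N=(1-\varepsilon)X'_N+\tfrac\varepsilon2(\pi_N+2e_N)+\tfrac\varepsilon2\pi_N=(1-\tfrac\varepsilon2)x+\tfrac\varepsilon2\pi_N,$$
where $x$ is a convex combination of $X'_N$ and $\pi_N+2e_N$. So $(N,x)$ has a plan with error of norm at most $M-1$.

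Define $\alpha'\in(0,1)$ by $(1-\alpha)(1-\alpha')=1-\varepsilon/2$. Proposition 2 puts $(1-\alpha')x+\alpha'\pi_N$ in $Z(\pi,N,N')$ for some $N'$. Hence $X_N\in(1-\alpha)Z(\pi,N,N')+\alpha\pi_N$. These sets increase with $N'$, so a fixed large $N'$ loses at most $\eta$ more.

We have found a certificate with $\operatorname{val}(W)\ge\operatorname{val}(E)-O(\eta)$, with an absolute implied constant. Both error terms in (5) are at most $\eta$. ∎

*Proof of Theorem 1.* By Lemma 1, the values of "all guards hold up to time $N$" are computable and decrease to $\operatorname{val}(E)$. Certificates can be enumerated, and their bounds (5) are computable by Lemma 1(a). By Lemmas 7 and 9, these bounds together with $0$ have supremum $\operatorname{val}(E)$. Refine the upper and lower bounds in parallel until they differ by less than $\eta$, and return one minus their midpoint. ∎

### 7.3 Optimal Stochastic Invariants

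*Proof of Theorem 2.* For a slow guard $i$, let $k\ge1$ be the least integer with $|b_iA^n|=O(n^{k-1})$. The least possible expected slack at time $n$ is
$$m_n=s_i(n,A^nX_0)+\sum_{t<n}\min_{v\in U}b_iA^tDv.$$
On each residue class modulo a computable period, $b_iA^t$ is a polynomial plus an exponentially small term. The minimum ranges over finitely many vertices. So on each class $m_n$ is a computable polynomial with algebraic coefficients, up to a computably bounded error. We can therefore decide which of two cases holds.

*Case 1: for some slow guard, $m_n\le Cn^{k-1}$ on some class.* Let $\tau_n^2=\sum_{t<n}|b_iA^tD|^2$. By (1), either $\tau_n\asymp n^{k-1/2}$, or $b_iA^n$ decays exponentially and $\tau_n$ has a positive limit.

From any configuration, choose a distant time $n$ in the class and play the actions that minimize the expected slack at that time. This expectation is $m_n+o(\tau_n)\le C\tau_n$, where $C$ does not depend on the configuration once $n$ is large. The bounded samples contribute variance $O(\tau_n^2)$. The noise contributes an independent Gaussian with standard deviation asymptotic to $\tau_n$. So the guard fails with probability at least a fixed $c>0$. Repeating this gives $p_{\max}=1$.

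*Case 2: for every slow guard, eventually $m_n\ge cn^k$.* Under any scheduler, the slack is at least $m_n$ plus a martingale sum with $L^4$ norm $O(n^{k-1/2})$. So a slow guard fails after time $N_1$ with probability at most $C/N_1$, for a computable $C$.

Let $G_{n,N}$ be the union of the first $N$ boxes listed for $\{\psi(n,\cdot)>R\}$. Let $H_N$ be the event that there is no $n\in[N_1,N]$ such that all guards hold up to $n$ and $X_n\in G_{n,N}$. By Lemma 2(b),
$$p_{\max}\le\operatorname{val}(H_N)+C_0/R+C/N_1.$$
By Lemma 2(c), $E\cap\bigcap_NH_N$ is null under every scheduler. Lemma 1(b) thus gives $\lim_N\operatorname{val}(H_N)\le p_{\max}$. So these computable upper bounds have infimum $p_{\max}$. The values of "some guard fails by time $N$" are computable lower bounds converging to $p_{\max}$. ∎

## 8 The Role of the Assumptions

**Proposition 3.** *Even without nondeterminism, approximating the termination probability within $1/3$ is:*

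1. *Positivity-hard if the condition of Definition 1 is dropped;*
2. *Positivity-hard if the Gaussian noise is replaced by uniform noise, even when $\mathcal R=\mathbb R^d$;*
3. *impossible if the update matrix is drawn uniformly from a finite set in each iteration, even with Gaussian noise and $D=I$.*

*Proof.* (1) Take $D=0$.

(2) Write a non-zero rational linear recurrence as $f_n=bA^nD$, with $D$ a single column. Restrict to $\mathcal R$, and scale $A$ by a positive rational so that its spectral radius is below one. This preserves all signs. Let $c=\sum f_n=b(I-A)^{-1}D$. Start from $x=0$, with guard $bx\le c$ and update $x:=Ax+Dw$, where $w$ is uniform on $[-1,1]$.

If all $f_n\ge0$, the guard never fails. Otherwise $\sum_{t<N}|f_t|-\sum_{t\ge N}|f_t|>c$ for some $N$. A non-empty open set of noise blocks of length $N$ then violates the guard regardless of the past. Such a block occurs almost surely.

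(3) Given a rational probabilistic automaton, it is undecidable whether some word is accepted with probability above $2/3$, under the promise that otherwise every word is accepted with probability at most $1/3$ [8, 15]. Let the automaton have $d$ states, column-stochastic matrices $M_1,\dots,M_l$, initial distribution $\mu$ and accepting indicator $f$. Add the reset matrix $M_0=\mu\mathbf 1^\top$.

Start from $100d\,\mu$, with guard $(f-\frac12\mathbf 1)^\top x\le0$ and update $x:=2M_jx+w$ for a uniformly random $j$. Then $2^{-n}X_n$ is $100d$ times the automaton's current distribution, plus a vector of $\ell^1$ norm at most $\sum_t2^{-t-1}|w_t|_1$. This sum is below $10d$ with probability at least $0.9$. Almost surely every word occurs after a reset. So the termination probability is at least $0.9$ in the first case and at most $0.1$ in the second. ∎

## 9 Related Work

*Probabilistic programs.* Repulsing trajectories rest on the same observation as the repulsing supermartingales of [6] and the martingales of [3]: drift eventually outgrows fluctuation. Here each guard has its own polynomial rate, and the scheduler may have to control the fluctuation. The approximation algorithms of [3, 4] also identify a region in which the outcome is nearly certain. For us the main work is to show that a nearly optimal scheduler can be led into a region with a finite description.

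*Linear stochastic systems.* Finite-horizon safety is treated by dynamic programming in [1], and Lemma 1 is of that standard kind. Infinite horizons are studied in [23]. Dembo, Ding and Yan [9] classify the decay of persistence probabilities of scalar Gaussian autoregressive sequences, including when they stay bounded away from zero. Almost-sure reachability of bounded targets is studied in [2]. The latter two works have no scheduler and do not compute the limiting probability. Lemma 3 uses the classical idea of stabilization by small controls [20, 24].

*Non-probabilistic programs.* Termination on all inputs is decidable for real linear loops [22] and for linear constraint loops over the reals [13]. The latter paper shows that a sub-exponential run yields a polynomial run. Proposition 1 is related, but also provides tolerance to noise and domination of all plans. The torus argument in Lemma 2(a) follows [19], and Proposition 3(2) is in the spirit of [10]. Finding a good scale from the polynomial growth of a determinant, as in Lemma 6, is a device from the study of harmonic functions of polynomial growth [7, 14].

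## 10 Conclusion and Future Work

We have shown that the probabilistic termination problem can be solved to any precision for noisy affine loops with bounded nondeterminism. The algorithm searches for certificates, and its complexity remains open. We also leave open whether Theorem 2 holds without the assumption on roots of unity, and whether Theorem 1 extends to unbounded nondeterministic assignments.
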